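# Exact Termination of the Hybrid Algorithm for Convex Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Laue's hybrid algorithm alternates rank-one updates with local minimization of a low-rank factorization. We ask when it reaches the optimum exactly, and answer in terms of the smallest eigenvalues of the optimal gradient. For smooth convex functions we find the exact width at which spurious points disappear, and the worst-case number of iterations up to a factor of five. No strong convexity, strict complementarity or genericity is assumed. For the nonsmooth metric learning objective we obtain a sharp criterion that involves no curvature. It also strengthens the known condition number criterion for Max-Cut type programs.

## 1. Introduction

Our subject is the problem

$$\min f(X)\quad\text{s.t.}\quad X\succeq0, \tag{1}$$

where $f$ is a convex function of a symmetric $n\times n$ matrix. The hybrid algorithm of Laue (2012) maintains $X=VV^T$. In each iteration it appends a column to $V$ and then minimizes $f(VV^T)$ locally. Laue's bound of $O(1/\varepsilon)$ iterations gives no credit to the local minimization. It also does not cover his metric learning objective, whose curvature constant is infinite. We ask after how many iterations the error is *zero*.

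Let $X^*$ be an optimal solution, $t=\mathrm{Tr}X^*$ and $G^*=\nabla f(X^*)$, so that $G^*\succeq0$ and $G^*X^*=0$. We call the eigenvalues $s_1\le\dots\le s_n$ of $G^*$ the *dual spectrum*, and write $s^{(k)}=(s_1,\dots,s_{k+1})$ for $k<n$. If $\nabla f$ is $L$-Lipschitz, we show that the $k$-th iterate is optimal as soon as

$$\|s^{(k)}\|_1+2\|s^{(k)}\|_2>Lt. \tag{2}$$

For metric learning, normalized as in Section 3.2, it is optimal as soon as

$$s_1+s_2+\dots+s_{k+1}>1. \tag{3}$$

Both statements hold for every local minimum with $k$ columns. We prove them sharp by constructing instances with a prescribed dual spectrum.

### 1.1. Related Work

The algorithm combines the updates of Hazan (2008) with the factorization of Burer & Monteiro (2003). A rank-deficient local minimum is optimal (Journée et al., 2010), which leads to a bound of $n$ iterations. For $\mu$-strongly convex $f$, Zhang (2022) excludes spurious points when $k>\frac14(L/\mu-1)^2\,\mathrm{rank}X^*$ and $k\ge\mathrm{rank}X^*$. Ouyang et al. (2025) study such thresholds under trace norm regularization. Condition (2) complements these results: it allows $\mu=0$, but says nothing when $G^*=0$. Eigenvalue gaps of $G^*$ have been used to prove linear convergence of Frank-Wolfe type methods (Ding et al., 2020); Garber (2026) obtains linear convergence without strict complementarity.

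Metric learning is closely tied to programs with unit diagonal constraints. There, local optima of width $k$ have relative error $O(1/k)$ (Mei et al., 2017), with sharp value $1/k$ (arXiv:2612.34824). Improving on Ling (2025), Rakoto Endor & Waldspurger (2024) prove exactness when the solution has rank one and $k$ exceeds the condition number of the dual certificate. McRae (2025a) adds a diagonal preconditioner. Corollary 8 contains these theorems. It uses the sum of the small eigenvalues, and it can apply at width two with an arbitrarily large condition number. McRae (2025b) analyzes the landscape of amplitude losses, which have the same form as the metric learning objective. We use his notion of second-order criticality, and a passage to products of spheres similar to his.

**Organization of the Paper** Section 2 recalls the algorithm and Section 3 applies our bounds. The formal statements and their proofs are in Section 4.

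## 2. The Hybrid Algorithm

We write $A\bullet B=\mathrm{Tr}(A^TB)$ and $F(V)=f(VV^T)$. Matrix norms are Frobenius norms.

---

**Algorithm 1** Hybrid Algorithm (Laue, 2012)

Start with $X_0=0$ and an empty factor $V_0$. For $k=0,1,2,\dots$:

1. Stop if $\nabla f(X_k)\succeq0$. Otherwise let $v$ be a top eigenvector of $-\nabla f(X_k)$.
2. Choose $\alpha,\beta\ge0$ minimizing $f(\alpha X_k+\beta vv^T)$.
3. Starting from $[\sqrt\alpha V_k,\sqrt\beta v]$, find a local minimum $V_{k+1}$ of $F$. Set $X_{k+1}=V_{k+1}V_{k+1}^T$.

---

We call $V\in\mathbb R^{n\times k}$ *second-order critical* if $F(V+W)\ge F(V)-o(\|W\|^2)$. Local minima have this property. Where $F$ is twice differentiable, it means that the gradient vanishes and the Hessian is positive semidefinite. Such a point is *spurious* if $VV^T$ does not solve Problem (1). Its *width* is $k$.

The upper bounds assume only that Step 3 returns a second-order critical point. The lower bounds assume only that Step 3 does not move when started at a local minimum.

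For smooth $f$, let $K$ be the smallest $k\ge1$ such that $k=n$ or (2) holds. Section 4 shows that Algorithm 1 stops within $K$ iterations, and that for every dual spectrum some instance needs more than $K/5$. If $G^*$ has nullity $r$ and smallest positive eigenvalue $\delta$, then

$$K\le r+Lt/\delta,$$

whatever the dimension.

## 3. Applications

### 3.1. Matrix Completion

Use Laue's symmetric embedding $\hat Y$ of the observed matrix and add a trace penalty:

$$f(X)=\tfrac12\sum_{(i,j)\in\hat\Omega}(X_{ij}-\hat Y_{ij})^2+\gamma\,\mathrm{Tr}X .$$

Here $L=1$, and $t$ is twice the trace norm of the optimal completion. Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of its residual on the observed entries. The dual spectrum begins with the numbers $\gamma-\tau_j$. So the $k$-th iterate is optimal once

$$\sum_{j\le k+1}(\gamma-\tau_j)>t.$$

This holds for every pattern of observations, without incoherence.

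### 3.2. Metric Learning

The problem of Xing et al. (2002) is given by a set of similar pairs and a set of dissimilar pairs of points. Let $C$ be the sum of the outer products of the similar differences, and let $a_1,\dots,a_m\ne0$ be the dissimilar differences. Laue minimizes $C\bullet X-\lambda\sum_i\sqrt{a_i^TXa_i}$ with $\lambda>0$.

If some $a_i$ lies outside the range of $C$, the problem is unbounded. Otherwise we restrict to this range, change coordinates so that $C=I$, and absorb $\lambda/2$ into the $a_i$. This preserves second-order criticality and gives

$$f(X)=\mathrm{Tr}X-2\sum_{i=1}^m\sqrt{a_i^TXa_i}. \tag{4}$$

The dual spectrum now lies in $[0,1]$. The gradient does not exist at $X_0=0$, so the first vector $v$ is arbitrary. By Lemma 6 it exists at all later iterates.

Theorem 7 proves (3) for every data set. For instance, if all but $r$ dual eigenvalues exceed $1/2$, then $r+1$ iterations suffice, however the other $r$ are placed. For the spectrum $(0,\delta,\dots,\delta)$, with $1/\delta<n$ not an integer, Theorems 7 and 10 show that the worst case is exactly $\lceil1/\delta\rceil$ iterations.

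### 3.3. Max-Cut and Synchronization

Consider

$$\min H\bullet Y\quad\text{s.t.}\quad Y\succeq0,\quad Y_{ii}=1\quad(1\le i\le m). \tag{5}$$

Its factorization of width $k$ sets $Y_{ij}=\sigma_i^T\sigma_j$ with unit vectors $\sigma_i\in\mathbb R^k$. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of the dual certificate. By Corollary 8, there are no spurious points if

$$\lambda_1+\dots+\lambda_{k+1}>\lambda_m .$$

The criterion of Rakoto Endor & Waldspurger (2024) is $k\lambda_2>\lambda_m$.

When $H$ is a graph Laplacian and $k=2$, the factored objective is the energy of the Kuramoto model. Hence *every stable equilibrium is synchronized if $\lambda_2+\lambda_3>\lambda_m$*. For example, take two groups of $m/2\ge2$ vertices, with edge weight $1$ inside the groups and $\epsilon\in(0,1]$ between them. Then $\lambda_2=\epsilon m$ and $\lambda_3=\lambda_m=(1+\epsilon)m/2$. Our condition holds for every $\epsilon$, whereas $2\lambda_2>\lambda_m$ requires $\epsilon>1/3$.

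## 4. Analysis

We use Ky Fan's principle (Fan, 1949): if $P$ is an orthogonal projector of rank $j$ and $M$ is symmetric, then $M\bullet P$ is at least the sum of the $j$ smallest eigenvalues of $M$.

### 4.1. Smooth Functions

Here $f$ is convex with an $L$-Lipschitz gradient on the space of symmetric matrices. The first lemma is essentially known (Journée et al., 2010; Ha et al., 2020).

**Lemma 1.** *Let $V$ be spurious of width $k$. Put $X=VV^T$, $G=\nabla f(X)$ and $\lambda=-\lambda_{\min}(G)$, and let $P$ project onto the range of $V$. Then $GV=0$, $\lambda>0$, $\mathrm{rank}\,V=k<n$ and $X\succeq(\lambda/L)P$.*

*Proof.* The first-order condition is $GV=0$. If $G\succeq0$ then $X$ would be optimal, so $\lambda>0$. A unit eigenvector $v$ for $-\lambda$ is orthogonal to the range of $V$. If $Vw=0$ for a unit vector $w$, then

$$F(V+\tau vw^T)=f(X+\tau^2vv^T)\le F(V)-\lambda\tau^2+L\tau^4/2,$$

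a contradiction. Hence $\mathrm{rank}\,V=k<n$.

Let $u$ be a unit eigenvector of $X$ with eigenvalue $x>0$. Rotate the columns of $V$ by an angle $\tau$ in the plane of $u$ and $v$. This changes $X$ by $x(u_\tau u_\tau^T-uu^T)$, where $u_\tau=u\cos\tau+v\sin\tau$. By smoothness, $f$ increases by at most $(Lx^2-\lambda x)\sin^2\tau$. Therefore $x\ge\lambda/L$. $\square$

**Lemma 2.** *Let $M\succeq0$ have eigenvalues $m_1\le\dots\le m_n$, and let $Mz=0$ for a unit vector $z$. If $P$ is an orthogonal projector of rank $k<n$ and $\theta=\|(I-P)z\|^2$, then $M\bullet P\ge\theta(m_1+\dots+m_{k+1})$.*

*Proof.* Assume $\theta>0$. Write $P=UU^T$ with $U^TU=I_k$, and let $\tilde U=(I-zz^T)U$. Then $\tilde U^T\tilde U=I-U^Tzz^TU\succeq\theta I$. So the projector $\tilde P$ onto the range of $\tilde U$ has rank $k$, and $\tilde U\tilde U^T\succeq\theta\tilde P$. Thus

$$M\bullet P=M\bullet\tilde U\tilde U^T\ge\theta\,M\bullet(\tilde P+zz^T),$$

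and $\tilde P+zz^T$ is a projector of rank $k+1$. $\square$

**Theorem 3.** *If there is a spurious point of width $k$, then $k<n$ and $\|s^{(k)}\|_1+2\|s^{(k)}\|_2\le Lt$. In particular, Algorithm 1 stops within $K$ iterations.*

*Proof.* We use the notation of Lemma 1 and write $s=s^{(k)}$. Smooth convex functions satisfy $(G-G^*)\bullet(X-X^*)\ge\|G-G^*\|^2/L$ (Nesterov, 2004, Theorem 2.1.5). Since $GX=G^*X^*=0$, this reads

$$-G\bullet X^*\ge G^*\bullet X+\tfrac1L\|G-G^*\|^2. \tag{6}$$

By convexity, $-G\bullet X^*\ge f(X)-f(X^*)>0$. So some unit eigenvector $z$ in the range of $X^*$ satisfies $-t\,z^TGz\ge-G\bullet X^*>0$. Note that $G^*z=0$.

Let $\theta=\|(I-P)z\|^2$. Since $G=(I-P)G(I-P)$, we have $\theta>0$ and $-z^TGz=\theta\mu$ for some $0<\mu\le\lambda$. The Cauchy-Schwarz inequality gives $\theta\mu\le\sqrt\theta\,\|Gz\|$.

By Lemmas 1 and 2,

$$G^*\bullet X\ge\frac\mu L\,G^*\bullet P\ge\frac{\theta\mu}L\|s\|_1 .$$

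Next, $(G-G^*)P=-G^*P$ and $z^T(G-G^*)(I-P)=z^TG$. Lemma 2 applied to $(G^*)^2$ therefore gives

$$\|G-G^*\|^2\ge(G^*)^2\bullet P+\|Gz\|^2\ge\theta\|s\|_2^2+\theta\mu^2\ge2\theta\mu\|s\|_2 .$$

Inserting both bounds into (6) yields $Lt\,\theta\mu\ge\theta\mu(\|s\|_1+2\|s\|_2)$. $\square$

### 4.2. Lower Bounds for Smooth Functions

Let $\mathrm{off}(Y)$ denote $Y$ with its diagonal set to zero.

**Lemma 4.** *Let $f(Y)=g(\mathrm{diag}\,Y)+\frac\ell2\|\mathrm{off}(Y)\|^2$ with $g$ convex and differentiable. Let $X$ be diagonal, with entries at least $x>0$ on a set $J$ of size $k$ and zero elsewhere. Suppose the diagonal of $\nabla f(X)$ vanishes on $J$ and is at least $-\mu$ elsewhere, where $\mu>0$. Then a factor of $X$ of width $k$ is second-order critical if $\ell x\ge\mu$, and a local minimum if $\ell x>\mu$.*

*Proof.* Let $Y\succeq0$ be close to $X$ and of rank at most $k$. Then $Y_{J^cJ^c}=Y_{J^cJ}Y_{JJ}^{-1}Y_{JJ^c}$. By convexity of $g$,

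$$f(Y)-f(X)\ge\ell\|Y_{J^cJ}\|^2-\mu\,\mathrm{Tr}\,Y_{J^cJ^c}\ge\Big(\ell-\frac{\mu}{\lambda_{\min}(Y_{JJ})}\Big)\|Y_{J^cJ}\|^2 .$$

If $Y$ arises by perturbing the factor by $W$, then $\|Y_{J^cJ}\|=O(\|W\|)$ and $\lambda_{\min}(Y_{JJ})\ge x-o(1)$. $\square$

**Theorem 5.** *Fix $L,t>0$ and $0=s_1\le\dots\le s_n$. Consider the convex quadratics with $L$-Lipschitz gradient for which $X^*=te_1e_1^T$ is optimal and $G^*=\mathrm{Diag}(s_1,\dots,s_n)$.*

*(a) For every $1\le k<K$, one of them has a spurious point of width $k$. It can be chosen to be a local minimum if $\|s^{(k)}\|_1+2\|s^{(k)}\|_2<Lt$.*

*(b) On one of them, Algorithm 1 needs more than $K/5$ iterations.*

*Proof.* (a) As in Zhang (2022), the spurious point is a multiple of a projector orthogonal to the solution. Write $s=s^{(k)}$. Put $\mu=\|s\|_2$ if $s\ne0$, and $\mu=Lt$ otherwise. Since (2) fails, $x=\mu/L$ satisfies

$$\mu^2+\|s\|_2^2\le L(t\mu-x\|s\|_1). \tag{7}$$

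In the strict case we increase $x$ slightly, keeping (7). Let

$$X=x\sum_{j=2}^{k+1}e_je_j^T,\qquad E=\mathrm{Diag}(\mu,s_2,\dots,s_{k+1},0,\dots,0),$$

$$f(Y)=G^*\bullet Y+\frac{(E\bullet(Y-X^*))^2}{2\,E\bullet(X^*-X)}+\frac L2\|\mathrm{off}(Y)\|^2 .$$

Inequality (7) says that $\|E\|^2\le L\,E\bullet(X^*-X)$. So $f$ is convex with an $L$-Lipschitz gradient. We have $\nabla f(X^*)=G^*$ and

$$\nabla f(X)=G^*-E=\mathrm{Diag}(-\mu,0,\dots,0,s_{k+2},\dots,s_n).$$

Thus $X^*$ is optimal, $X$ is not, and Lemma 4 applies.

(b) If $K<5$, take $f(Y)=G^*\bullet Y+\frac L2\|Y-X^*\|^2$. Otherwise let $k=\lfloor K/5\rfloor$. Since (2) fails at $K-1$, we have $(K-k+2)s_{k+1}\le Lt$, and so $(4k+1)s_{k+1}<Lt$. With $\ell=4kL/(4k+1)$ this becomes $4ks_{k+1}<\ell t$. We can therefore choose

$$b_2>\dots>b_{k+1}>s_{k+1}\quad\text{with}\quad 4kb_2^2<\ell t\,b_{k+1}.$$

Put $c_j=(b_j+s_j)/(\ell t)$. Then $\ell t\|c\|^2\le4kb_2^2/(\ell t)<b_{k+1}$. Choose $\eta>0$ with $\mu:=t(\ell\|c\|^2+\eta)<b_{k+1}$, and define

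$$f(Y)=G^*\bullet Y+\frac\ell2\sum_{j=2}^{k+1}\big(Y_{jj}+c_j(Y_{11}-t)\big)^2+\frac\eta2(Y_{11}-t)^2+\frac\ell2\|\mathrm{off}(Y)\|^2 .$$

Its gradient at $X^*$ is $G^*$. Since $b_{k+1}<\ell t/(4k)$, its Hessian has norm at most $\ell+\mu/t<L$.

For $0\le i\le k$ let $X_i=\sum_{j=2}^{i+1}(b_j/\ell)e_je_j^T$. The gradient at $X_i$ is diagonal. Its first entry lies in $[-\mu,0)$. Entry $j$ equals $0$ for $2\le j\le i+1$, equals $-b_j$ for $i+1<j\le k+1$, and equals $s_j$ for $j>k+1$. So $X_i$ is not optimal, and for $i<k$ Step 1 selects $e_{i+2}$.

On diagonal matrices supported on $\{2,\dots,k+1\}$, the function $f$ equals $\frac\ell2\sum_j(Y_{jj}-b_j/\ell)^2$ plus a constant. Hence Step 2 produces $X_{i+1}$. By Lemma 4 its factor is already a local minimum. The algorithm therefore needs at least $k+1>K/5$ iterations. $\square$

### 4.3. The Metric Learning Objective

Now $f$ is given by (4), so $F(V)=\|V\|^2-2\sum_i\|V^Ta_i\|$. The minimum of $f$ is attained by coercivity. Where they are defined, put

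$$d_i=\|V^Ta_i\|,\qquad\sigma_i=\frac{V^Ta_i}{d_i},\qquad G=\nabla f(VV^T)=I-\sum_i\frac{a_ia_i^T}{d_i}.$$

The positivity of the $d_i$ below goes back to de Leeuw (1984).

**Lemma 6.** *A point $V$ is second-order critical if and only if all $d_i>0$, $GV=0$, and*

$$G\bullet WW^T+\sum_i\frac{(a_i^TW\sigma_i)^2}{d_i}\ge0\quad\text{for all }W. \tag{8}$$

*In that case $V=\sum_ia_i\sigma_i^T$ and $\|V\|^2=\sum_id_i=-F(V)$.*

*Proof.* If $d_i=0$, convexity of the other norms gives

$$F(V+W)+F(V-W)-2F(V)\le2\|W\|^2-4\|W^Ta_i\|,$$

so $V$ is not second-order critical. If all $d_i>0$, then $F$ is smooth near $V$. Its gradient is $2GV=2(V-\sum_ia_i\sigma_i^T)$, and the left side of (8) is its second-order Taylor term. The last identity follows from $V\bullet GV=0$. $\square$

**Theorem 7.** *If (4) has a spurious point of width $k$, then $k<n$ and $s_1+\dots+s_{k+1}\le1$.*

*Proof.* Let $V$ be spurious. We construct a subspace of dimension $k+1$ on which $G^*$ has trace at most one.

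Write $X^*=ZZ^T$, where $Z$ has linearly independent columns $z_1,\dots,z_r$. Lemma 6 also applies to $Z$. Put

$$\pi_i=\|Z^Ta_i\|,\qquad y_i=\frac{Z^Ta_i}{\pi_i},\qquad\rho_i=\frac{d_i}{\pi_i},\qquad c=\frac{\|V\|^2}{\|Z\|^2}<1 .$$

The symmetric matrix $\sum_id_iy_iy_i^T-cZ^TZ$ has trace zero. Such a matrix has zero diagonal in some orthonormal basis: choose a unit vector on which its quadratic form vanishes, and continue in the orthogonal complement. After multiplying $Z$ on the right by an orthogonal matrix, we may thus assume

$$\sum_id_i(y_i)_j^2=c\|z_j\|^2\quad\text{for all }j. \tag{9}$$

Define the $k\times k$ matrices

$$M_p=\sum_i\pi_i\rho_i^{\,p}\,\sigma_i\sigma_i^T,\qquad p=-1,0,1,2 .$$

Then $M_1=V^TV$ and $M_2=V^T(I-G^*)V$. Since $\rho^{-1}-1\ge\rho-\rho^2$ for $\rho>0$,

$$M_{-1}-M_0\succeq M_1-M_2=V^TG^*V\succeq0. \tag{10}$$

Moreover, by convexity,

$$h:=\mathrm{Tr}(M_{-1}-M_0)=-G\bullet X^*\ge f(VV^T)-f(X^*)>0. \tag{11}$$

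*Step 1: a lower bound on $M_{-1}$.* Let $\mathcal A$ consist of $I_r$ and the $r\times r$ matrices $e_je_l^T-e_le_j^T$ with $j<l$. For symmetric $\Gamma$ and vectors $y,u$,

$$\sum_{A\in\mathcal A}A\Gamma A^T=(\mathrm{Tr}\,\Gamma)I,\qquad\sum_{A\in\mathcal A}(y^TAu)^2=\|y\|^2\|u\|^2 .$$

The first identity is checked entrywise, and the second is Lagrange's identity.

Let $U\in\mathbb R^{k\times r}$ have arbitrary columns $w_1,\dots,w_r$. Apply (8) to $W=ZU^T-V$ and to $W=ZAU^T$ for each $A\in\mathcal A\setminus\{I_r\}$, and add the results. Because $GV=0$, the first terms sum to

$$Z^TGZ\bullet\sum_{A\in\mathcal A}AU^TUA^T=-h\|U\|^2 .$$

With $u_i=U^T\sigma_i$, the second terms sum to

$$\sum_i\frac{\pi_i^2\|u_i\|^2-2\pi_id_i\,y_i^Tu_i+d_i^2}{d_i}=\mathrm{Tr}(U^TM_{-1}U)-2\,\mathrm{Tr}(U^TV^TZ)+\|V\|^2 .$$

As $\|V\|\le\|Z\|$, we conclude that

$$\sum_{j=1}^r\Big(w_j^T(M_{-1}-hI)w_j-2w_j^TV^Tz_j+\|z_j\|^2\Big)\ge0 .$$

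The $w_j$ can be chosen independently. So for some $j$, the $j$-th summand is nonnegative for every $w_j$. Fix this $j$, and put

$$z=z_j/\|z_j\|,\qquad q=V^Tz,\qquad B_p=M_p-qq^T .$$

Taking a Schur complement gives

$$B_{-1}\succeq hI. \tag{12}$$

In particular the $\sigma_i$ span $\mathbb R^k$, so $M_1\succ0$.

*Step 2: from $B_{-1}$ to $B_1$.* Let $\phi_i=a_i^Tz/\pi_i$. From $G^*z=0$, (9) and $V=\sum_ia_i\sigma_i^T$ we obtain

$$\sum_i\pi_i\phi_i^2=1,\qquad\sum_i\pi_i\rho_i\phi_i^2=c,\qquad\sum_i\pi_i\phi_i\sigma_i=\sum_i\pi_i\rho_i\phi_i\sigma_i=q .$$

For $w,w'\in\mathbb R^k$ let $g_i=(w+\rho_iw')^T\sigma_i$. Then $\sum_i\pi_i\phi_ig_i=(w+w')^Tq$. Two applications of the Cauchy-Schwarz inequality give

$$\big((w+w')^Tq\big)^2\le c\sum_i\frac{\pi_ig_i^2}{\rho_i},\qquad\big((w+w')^Tq\big)^2\le\sum_i\pi_ig_i^2. \tag{13}$$

Since $c<1$, these imply

$$\begin{pmatrix}B_{p-1}&B_p\\B_p&B_{p+1}\end{pmatrix}\succeq0\qquad(p=0,1). \tag{14}$$

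The first inequality in (13), with $w=0$, also gives $B_1\succeq(1-c)M_1\succ0$. By (14) with $p=1$, we have $B_0\succeq0$, and every null vector of $B_0$ is a null vector of $B_1$. So $B_0\succ0$ as well.

Schur complements in (14) now give $B_{p+1}\succeq B_pB_{p-1}^{-1}B_p$. Hence

$$\mathrm{Tr}(B_1^{-1}B_2)\ge\mathrm{Tr}(B_0^{-1}B_1)\ge\mathrm{Tr}(B_{-1}^{-1}B_0).$$

Subtracting from $k$ and using (10), (11) and (12), we find

$$\mathrm{Tr}\big(B_1^{-1}V^TG^*V\big)\le\mathrm{Tr}\big(B_{-1}^{-1}(M_{-1}-M_0)\big)\le\frac{\mathrm{Tr}(M_{-1}-M_0)}h=1. \tag{15}$$

*Step 3: the subspace.* The matrix $\tilde V=(I-zz^T)V$ satisfies $\tilde V^T\tilde V=B_1\succ0$. Hence $\tilde VB_1^{-1}\tilde V^T+zz^T$ is an orthogonal projector of rank $k+1$, and so $k<n$. Since $G^*z=0$, its inner product with $G^*$ is the left side of (15). Ky Fan's principle completes the proof. $\square$

By strong duality, an optimal solution $Y^*$ of (5) has a certificate $S\succeq0$ such that $SY^*=0$ and $S-H$ is diagonal.

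**Corollary 8.** *Let $D$ be any positive diagonal matrix, and let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $D^{-1/2}SD^{-1/2}$. If $k<m$ and $\lambda_1+\dots+\lambda_{k+1}>\lambda_m$, then every second-order critical point of the width-$k$ factorization of (5), on the product of spheres, is optimal.*

*Proof.* Since $\lambda_1=0$, the hypothesis forces $k\ge2$. Rescale $D$ so that $\lambda_m<1<\lambda_1+\dots+\lambda_{k+1}$. Then $Q=D-S\succ0$ is the Gram matrix of a basis $a_1,\dots,a_m$ of $\mathbb R^m$, and (5) amounts to maximizing $Q\bullet Y$. We consider (4) with these vectors.

A second-order critical point $(\sigma_i)$ has multipliers $d_i$ with

$$\sum_jQ_{ij}\sigma_j=d_i\sigma_i,\qquad\Big\|\sum_ia_iu_i^T\Big\|^2\le\sum_id_i\|u_i\|^2\quad\text{whenever all }u_i\perp\sigma_i .$$

Taking a single nonzero $u_i$ shows that $d_i>0$. So $V=\sum_ia_i\sigma_i^T$ satisfies $V^Ta_i=d_i\sigma_i$ and $GV=0$. Given $W$, put $u_i=(I-\sigma_i\sigma_i^T)W^Ta_i/d_i$ and $N=\sum_id_i\|u_i\|^2$. Then

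$$N=W\bullet\sum_ia_iu_i^T\le\|W\|\sqrt N .$$

Thus $N\le\|W\|^2$, which is (8). So $V$ is second-order critical for (4).

Write $Y^*$ as the Gram matrix of unit vectors $y_i$, and let $Z=\sum_ia_iy_i^T$. From $SY^*=0$ we get $Z^Ta_i=D_{ii}y_i$. Therefore $\nabla f(ZZ^T)=I-\sum_ia_ia_i^T/D_{ii}$. This matrix annihilates $Z$ and has the same eigenvalues as $I-D^{-1/2}QD^{-1/2}$, namely the $\lambda_i$. So $ZZ^T$ is optimal for (4), and by Theorem 7 so is $VV^T$. By Lemma 6, $Q\bullet Y=\|V\|^2=\|Z\|^2=Q\bullet Y^*$. $\square$

### 4.4. Lower Bounds for Metric Learning

To *symmetrize* a list of vectors $b_j$, replace each by its $2^n$ coordinatewise sign changes, scaled by $2^{-n}$. For the resulting data and diagonal $X$, we have $f(X)=\mathrm{Tr}X-2\sum_j(b_j^TXb_j)^{1/2}$. The gradient is diagonal, with entries

$$G_{ll}=1-\sum_j\frac{(b_j)_l^2}{(b_j^TXb_j)^{1/2}}. \tag{16}$$

**Lemma 9.** *Let the data be symmetrized. Suppose that the rows of $V$ vanish outside $J$, that all $d_i>0$, and that $VV^T$ minimizes $f$ among positive semidefinite matrices supported on $J\times J$. For $l\notin J$ let*

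$$Q_l=I-\sum_i\frac{(a_i)_l^2}{d_i}(I-\sigma_i\sigma_i^T).$$

*Then $V$ is second-order critical if all $Q_l\succeq0$, and a local minimum if all $Q_l\succ0$.*

*Proof.* Let $V'$ be close to $V$, with rows $v_l$. Let $V''$ be $V'$ with its rows outside $J$ set to zero. The function $F$ is smooth near $V$ and even in each row. Taylor expansion at $V''$ therefore gives, as $V'\to V$,

$$F(V')=F(V'')+\sum_{l\notin J}v_l^TQ_lv_l+o\Big(\sum_{l\notin J}\|v_l\|^2\Big).$$

Finally, $F(V'')\ge F(V)$. $\square$

**Theorem 10.** *Let $1\le k<n$.*

*(a) Let $0=s_1\le\dots\le s_n\le1$, with $0<s_{k+1}<1$ and $s_1+\dots+s_{k+1}\le1$. Some instance of (4) has this dual spectrum and a spurious point of width $k$. The point is a local minimum if the sum is less than $1$.*

*(b) Let $0<\delta<1/k$. Some instance of (4) with dual spectrum $(0,\delta,\dots,\delta)$ admits a run of Algorithm 1 with more than $k$ iterations.*

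*Proof.* (a) We use a configuration along the coordinate axes, an idea of O'Carroll et al. (2022). Let $J=\{2,\dots,k+1\}$, $\kappa=k-\|s^{(k)}\|_1$ and $p_j=(1-s_j)/\kappa$, so that $\sum_{j\in J}p_j=1$. Symmetrize the vectors

$$b_j=p_j\Big(\sqrt\kappa\,e_j+\sum_{l\notin J}\sqrt{1-s_l}\,e_l\Big),\qquad j\in J .$$

By (16), the gradient at $e_1e_1^T$ is $\mathrm{Diag}(s_1,\dots,s_n)$. So this matrix is optimal.

On matrices supported on $J\times J$ we have $f(X)=\sum_{j\in J}(X_{jj}-2p_j\sqrt{\kappa X_{jj}})$. This is minimized by $VV^T$, where $V$ has the columns $\sqrt\kappa\,p_je_j$. There $G_{11}=1-k/\kappa<0$, so $VV^T$ is not optimal. The $\sigma_i$ are signed coordinate vectors, and

$$Q_l=\Big(1-(1-s_l)\frac{k-1}\kappa\Big)I .$$

We have $\kappa\ge k-1$, strictly so if the sum is less than $1$. Lemma 9 applies.

(b) Choose $g>1/(1-\delta)$ with $g(1-1/k)<1$, and put $\nu=(g-1)\sqrt{1-\delta}$. For small $\omega>0$, symmetrize

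$$b_1=(1,\gamma,\dots,\gamma),\qquad b_j=\nu\omega\,(\sqrt\omega,\omega,\dots,\omega,1,\omega,\dots,\omega)\quad(2\le j\le n),$$

where the $1$ in $b_j$ is in position $j$. All limits below are for $\omega\to0$.

Let $\zeta=\sum_j(b_j)_1\to1$. By (16), the gradient at $\zeta^2e_1e_1^T$ has first diagonal entry $0$. Its other diagonal entries all equal $1-(\gamma^2+O(\sqrt\omega))/\zeta$, with an error term independent of $\gamma$. Choose $\gamma>0$ so that they equal $\delta$. Then $\zeta^2e_1e_1^T$ is optimal, and $\gamma^2\to1-\delta$.

For $1\le i\le k$ let $J_i=\{2,\dots,i+1\}$ and

$$X_i=\frac{\tau_i^2}{i}\sum_{j\in J_i}e_je_j^T,$$

where $\tau_i=\gamma+O(\omega)$ is the scale minimizing $f$. The gradient entries on $J_i$ are equal by symmetry, so they vanish by the choice of scale. Thus $X_i$ minimizes $f$ among matrices supported on $J_i\times J_i$. By (16),

$$G_{11}\to1-\frac1{1-\delta}<0,\qquad G_{ll}\to1-g\quad(l>i+1),$$

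and the latter entries are all equal. So $X_i$ is not optimal. For $i<k$, Step 1 may select $e_{i+2}$, and $X_{i+1}$ then solves Step 2.

It remains to check Step 3. The contribution to $Q_l$ of each $b_j$ with $j\in J_i$ tends to zero. For every other $b_j$, the matrices $\sigma\sigma^T$ average to $I/i$ over the sign changes. Hence

$$Q_1\to\Big(1-\frac{1-1/i}{1-\delta}\Big)I,\qquad Q_l\to\big(1-g(1-1/i)\big)I\quad(l>i+1).$$

Both limits are positive definite. For small $\omega$, Lemma 9 shows that the factor of each $X_i$ is a local minimum. Starting with $v=e_2$, the algorithm can therefore pass through $X_1,\dots,X_k$. $\square$

## 5. Discussion

The local minimization in the hybrid algorithm guarantees more than the $O(1/\varepsilon)$ bound suggests. It produces the exact optimum after a number of iterations governed by the bottom of the dual spectrum. The algorithm does not need to know this spectrum, $L$ or $t$, because Step 1 detects optimality.

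Our bounds count outer iterations, and hence the width of the factor. They do not bound the time spent in Step 3, and they assume that it reaches an exact second-order critical point. A version for approximate critical points would be useful. It also remains open to close the factor of five between Theorems 3 and 5(b).
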